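\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}

\newcommand{\mR}{{\mathbb R}}
\newcommand{\mS}{{\mathbb S}}
\newcommand{\mK}{{\mathbb K}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\ma}{{\rm a}}
\newcommand{\ms}{{\rm s}}
\newcommand{\SO}{{\rm SO}}
\newcommand{\btheta}{{\boldsymbol \theta}}
\newcommand{\bx}{{\boldsymbol x}}
\newcommand{\by}{{\boldsymbol y}}
\newcommand{\ba}{{\boldsymbol a}}
\newcommand{\bb}{{\boldsymbol b}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Existence and sharp uniqueness conditions for covariance paths of rotating linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Ning's covariance paths, which are steered by system matrices with rotating eigenspaces and depend on a real parameter $\alpha$. Ning showed that exactly one such path joins two covariance matrices when $|\alpha|$ is small. We prove existence for every $\alpha$. For $\alpha\notin(0,\frac12)$, a range that includes every positive weight of the underlying control problem, we give a necessary and sufficient condition for uniqueness to hold for all endpoints with prescribed eigenvalues. The condition is the same in every dimension $n\ge2$ and involves two logarithmic means of the condition numbers. When it fails and the weight is positive, some such endpoints are joined by two globally optimal paths. For $0<\alpha<\frac12$ we find the threshold exactly if the two condition numbers are equal, and within a factor of three in general. The proofs use principal angles to show that a potential on the skew-symmetric matrices is convex. As an example, a branching that Ning observed numerically near the weight $0.13$ is located at $\log2/(6-\log2)$.
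\end{abstract}

\section{Introduction}

Curves of positive definite matrices serve as models for diffusion tensors and for the changing connectivity of brain networks. Motivated by the second application, Ning \cite{Ning} proposed to generate such curves as state covariances of a linear system $\dot\bx_t=A_t\bx_t$. The central family in that work comes from the problem
\begin{align}\label{eq:control}
\min\left\{\int_0^1 f_\epsilon(A_t)\,dt \;\Big|\; \dot P_t=A_tP_t+P_tA_t',\ P_0,P_1\text{ given}\right\},
\end{align}
where $f_\epsilon(A)=\|A_\ms\|^2+\epsilon\|A_\ma\|^2$ weighs the symmetric and skew-symmetric parts of $A$, and $\epsilon>0$. With $\alpha=(1+\epsilon)/(2\epsilon)$, the extremals have the form
\begin{align}\label{eq:path}
P_t=e^{-tK}e^{-tP_0\Pi}P_0e^{-t\Pi P_0}e^{tK},\qquad
A_t=-e^{-tK}(K+P_0\Pi)e^{tK},
\end{align}
where $K=\alpha(\Pi P_0-P_0\Pi)$ and the symmetric matrix $\Pi$ solves
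\begin{align}\label{eq:main}
e^{\alpha(P_0\Pi-\Pi P_0)}e^{-P_0\Pi}P_0e^{-\Pi P_0}e^{\alpha(\Pi P_0-P_0\Pi)}=P_1 .
\end{align}
These formulas make sense for every real $\alpha$, and $\alpha=0$ gives the Fisher-Rao geodesic.

Let $\kappa_i=\lambda_{\max}(P_i)/\lambda_{\min}(P_i)$. Theorem 2 of \cite{Ning} states that \eqref{eq:main} has exactly one solution if
\begin{align}\label{eq:old}
|\alpha|<\max\left\{\frac1{(\kappa_0-1)\kappa_1},\ \frac1{(\kappa_1-1)\kappa_0}\right\}.
\end{align}
Here we have used that the pseudo-norm in that theorem equals $\lambda_{\max}-\lambda_{\min}$. A positive weight corresponds to $\alpha>\frac12$, so \eqref{eq:old} says nothing about \eqref{eq:control} once both condition numbers reach $2$.

We know of no later improvement of \eqref{eq:old}. The companion paper \cite{NingII} adds noise to the system and refers to \cite{Ning} for uniqueness. Martin and Neff \cite{MartinNeff} study minimal geodesics of the corresponding invariant metrics on the general linear group. Sabbagh \emph{et al.} \cite{Sabbagh} prove existence for a related problem with symmetric system matrices and point out that uniqueness is not guaranteed. Groisser, Jung and Schwartzman \cite{Groisser} examine uniqueness in the scaling-rotation geometry, whose paths are different from \eqref{eq:path}.

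Our goal is to find the true range of uniqueness. Like \eqref{eq:old}, our conditions depend only on eigenvalues. Accordingly, we let $\cU$ be the set of $\alpha\in\mR$ such that \eqref{eq:main} has exactly one solution for each pair of endpoints $(P_0,VP_1V')$ with $V\in\SO(n)$. Write $L(a,b)=(a-b)/(\log a-\log b)$, with $L(a,a)=a$, for the logarithmic mean. Our main result, Theorem \ref{thm:main}, states that \eqref{eq:main} is solvable for every $\alpha$ and that, for $\alpha\notin(0,\frac12)$, we have $\alpha\in\cU$ if and only if
\begin{align}\label{eq:new}
-L(\kappa_0,\kappa_1)\ \le\ \frac\alpha2\,(\kappa_0-1)(\kappa_1-1)\ \le\ L(\kappa_0\kappa_1,1).
\end{align}
The remaining interval $0<\alpha<\frac12$ corresponds to $\epsilon<-1$. There we determine $\cU$ if $\min\{\kappa_0,\kappa_1\}\le3$, if $\kappa_0\kappa_1\le256$, or if $\kappa_0=\kappa_1$. In the other cases our necessary and sufficient bounds differ by a factor of at most three. For all non-scalar endpoints, the range \eqref{eq:old} is enlarged by a factor greater than $2\sqrt{\kappa_0\kappa_1}$.

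Section \ref{sec:paths} relates \eqref{eq:control} and \eqref{eq:main} to a scalar potential and derives a necessary condition for uniqueness. Section \ref{sec:convex} develops the convexity estimates. The theorems are proved in Section \ref{sec:unique}. Section \ref{sec:example} returns to the examples of \cite{Ning}, and Section \ref{sec:discussion} describes what remains open.

Throughout, $n\ge2$, and $\mS^n$, $\mS^n_{++}$ and $\mK^n$ are the real symmetric, positive definite and skew-symmetric $n\times n$ matrices. A prime transposes a matrix and differentiates a scalar function. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, and $\|\cdot\|_2$ for the spectral norm. The Riemannian distance on the rotation group induced by $\|\cdot\|$ is $\delta(U,V)=\min\{\|K\| : K'=-K,\ e^KU=V\}$.

\section{Rotation-based covariance paths}\label{sec:paths}

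\subsection{A scalar potential}

For $U\in\SO(n)$, set $Q(U)=P_0^{-1/2}UP_1U'P_0^{-1/2}$ and define
\begin{align*}
D(U)&=\tfrac14\|\log Q(U)\|^2,\\
\Pi(U)&=-\tfrac12P_0^{-1/2}\log (Q(U))P_0^{-1/2},\qquad
\Gamma(U)=\Pi(U)P_0-P_0\Pi(U).
\end{align*}
Thus $4D(U)$ is the squared Fisher-Rao distance from $P_0$ to $UP_1U'$. Our potential is
\[
\Phi(K)=\tfrac12\|K\|^2+\alpha D(e^K),\qquad K\in\mK^n .
\]
It is real analytic, and it tends to infinity with $\|K\|$ because $D$ is bounded.

Let $Z\in\mK^n$ and $W=P_0^{-1/2}ZP_0^{1/2}$. The derivative of $Q(e^{sZ}U)$ at $s=0$ is $WQ+QW'$, so
\begin{align}\label{eq:dD}
\frac{d}{ds}D(e^{sZ}U)\Big|_{s=0}=\tr(W\log Q)=-2\tr(ZP_0\Pi(U))=-\langle\Gamma(U),Z\rangle .
\end{align}
Together with the formula for the derivative of the exponential, this gives
\begin{align}\label{eq:grad}
\nabla\Phi(K)=K-\alpha\int_0^1e^{-sK}\Gamma(e^K)e^{sK}ds .
\end{align}

\begin{prop}\label{prop:potential}
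Let $P_0,P_1\in\mS^n_{++}$ and $\alpha\in\mR$. The map $K\mapsto\Pi(e^K)$ is a bijection from the solutions $K\in\mK^n$ of
\begin{align}\label{eq:fixed}
K=\alpha\Gamma(e^K)
\end{align}
onto the solutions $\Pi\in\mS^n$ of \eqref{eq:main}. Every global minimizer of $\Phi$ solves \eqref{eq:fixed}, so a solution exists. If $\Phi$ is convex, the solution is unique.
\end{prop}
\begin{proof}
With $K=\alpha(\Pi P_0-P_0\Pi)$, equation \eqref{eq:main} reads $\exp(-2P_0^{1/2}\Pi P_0^{1/2})=Q(e^K)$, that is, $\Pi=\Pi(e^K)$. This proves the first claim.

Let $K$ minimize $\Phi$ and let $Z\in\mK^n$. The curve $t\mapsto e^{tsZ}e^{tK}$ has speed $\|K+sZ\|$. Hence $e^{sZ}e^K=e^{\tilde K}$ for some $\tilde K\in\mK^n$ with $\|\tilde K\|\le\|K+sZ\|$, and
\[
\tfrac12\|K+sZ\|^2+\alpha D(e^{sZ}e^K)\ge\Phi(\tilde K)\ge\Phi(K),
\]
with equality at $s=0$. Differentiating and using \eqref{eq:dD} gives \eqref{eq:fixed}.

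By \eqref{eq:grad}, every solution of \eqref{eq:fixed} is a critical point of $\Phi$. A convex function with two critical points is constant on the segment between them. By analyticity $\Phi$ would then be constant on a whole line, which its growth excludes.
\end{proof}

\subsection{Globally optimal paths}

The next proposition expresses that the metric behind \eqref{eq:control} is a Cheeger deformation \cite{Cheeger} of the Fisher-Rao metric. Controls are taken to be square integrable.

\begin{prop}\label{prop:optimal}
For $\epsilon>0$, the optimal value of \eqref{eq:control} is $\alpha^{-1}\min\Phi$. Formula \eqref{eq:path} with $\Pi=\Pi(e^K)$ gives a bijection from the global minimizers $K$ of $\Phi$ onto the optimal covariance paths.
\end{prop}
\begin{proof}
For any $A$, put $\Omega=-(1+\epsilon)A_\ma$ and $B=A+\Omega=A_\ms-\epsilon A_\ma$. Since $\tr(B^2)=\|A_\ms\|^2-\epsilon^2\|A_\ma\|^2$,
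\begin{align}\label{eq:split}
f_\epsilon(A)=\tr(B^2)+\tfrac1{2\alpha}\|\Omega\|^2 .
\end{align}
If $K$ solves \eqref{eq:fixed}, then along \eqref{eq:path} we have $\Omega_t=K$ and $B_t=-e^{-tK}P_0\Pi e^{tK}$. This path is feasible, and its cost is $\Phi(K)/\alpha$.

Now take any feasible pair. At almost every $t$, replace $A_t$ by the unique minimizer of $f_\epsilon(A)$ subject to $AP_t+P_tA'=\dot P_t$. This strictly lowers the cost unless the control is unchanged almost everywhere. The Lagrange condition for the new control is $(A_t)_\ms+\epsilon(A_t)_\ma=-\Pi_tP_t$ with $\Pi_t\in\mS^n$, so $B_t=-P_t\Pi_t$. Let $\dot R_t=R_t\Omega_t$ with $R_0=I$, and let $Y_t=R_tP_tR_t'$. Then $\dot Y_t=-2R_tP_t\Pi_tP_tR_t'$. By \eqref{eq:split}, the cost is
\[
\frac14\int_0^1\tr\big((Y_t^{-1}\dot Y_t)^2\big)dt+\frac1{2\alpha}\int_0^1\|\dot R_t\|^2dt
\ \ge\ D(R_1)+\frac{\delta(I,R_1)^2}{2\alpha}\ \ge\ \frac{\min\Phi}{\alpha}.
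\]
Equality forces $R_t=e^{tK}$ with $K$ a global minimizer of $\Phi$. It also forces $Y_t$ to be the unique Fisher-Rao geodesic from $P_0$ to $e^KP_1e^{-K}$ \cite[Theorem 6.1.6]{BhatiaPD}, which is $e^{-tP_0\Pi}P_0e^{-t\Pi P_0}$. Thus $P_t$ has the form \eqref{eq:path}. Finally, an optimal path determines its control, and hence $K=\Omega_t$.
\end{proof}

\subsection{On the loss of uniqueness}

If $\kappa_0=1$ or $\kappa_1=1$, then $D$ is constant and $\cU=\mR$. From now on we assume $\kappa_0,\kappa_1>1$ and put
\[
r_i=\tfrac12\log\kappa_i,\qquad s_i=\sinh r_i,\qquad \sigma=r_0+r_1,\qquad \eta=|r_0-r_1|,
\]
so that $\cosh\sigma-\cosh\eta=2s_0s_1$. Multiplying $P_i$ by a positive scalar adds a constant to $D$ and leaves $\Gamma$ unchanged. We may therefore assume that the extreme eigenvalues of $P_i$ are $e^{\pm r_i}$. Two constants will appear throughout:
\begin{align}\label{eq:mpm}
m_+=\frac{s_0s_1\sigma}{\sinh\sigma}=\frac{(\kappa_0-1)(\kappa_1-1)}{4L(\kappa_0\kappa_1,1)},\qquad
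m_-=\frac{s_0s_1\eta}{\sinh\eta}=\frac{(\kappa_0-1)(\kappa_1-1)}{4L(\kappa_0,\kappa_1)} .
\end{align}
Expressions in $\eta$ are extended to $\eta=0$ by continuity. Condition \eqref{eq:new} says that $-1/(2m_-)\le\alpha\le1/(2m_+)$.

We will repeatedly use the elementary integral
\begin{align}\label{eq:int}
\int_\mR\frac{d\tau}{\cosh\tau+\cosh\ell}=\frac{2\ell}{\sinh\ell}.
\end{align}
It shows that $G(x)=\frac12\operatorname{arccosh}^2x$ satisfies $G'(x)=\int_0^\infty(\cosh\tau+x)^{-1}d\tau$, so $G$ is smooth up to $x=1$. Define
\[
\gamma(\theta)=G(\cosh\eta+2s_0s_1\cos^2\theta).
\]
Then
\begin{align}\label{eq:gamma}
\gamma''(0)=-4m_+,\qquad \gamma''(\pi/2)=4m_- .
\end{align}

\begin{prop}\label{prop:loss}
If $\alpha\gamma''(\theta_0)<-2$ for some $\theta_0$, then $\alpha\notin\cU$. Whenever $\alpha\notin\cU$, there is a $V\in\SO(n)$ such that the potential of the pair $(P_0,VP_1V')$ has at least two global minimizers.
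\end{prop}
\begin{proof}
Let $J=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$, $k_0=-\frac\alpha2\gamma'(\theta_0)$ and $\vartheta=\theta_0-k_0$. In an eigenbasis of $P_0$, consider the endpoints
\[
\diag(e^{r_0},e^{-r_0})\oplus\Delta_0,\qquad
e^{\vartheta J}\diag(e^{-r_1},e^{r_1})e^{-\vartheta J}\oplus\Delta_1,
\]
where the diagonal matrices $\Delta_i$ carry the remaining eigenvalues. For $K=kJ\oplus0$, the leading block of $Q(e^K)$ has determinant $1$ and half-trace $\cosh\eta+2s_0s_1\cos^2(k+\vartheta)$. Hence
\[
\Phi(K)=k^2+\alpha\gamma(k+\vartheta)+\text{const}.
\]
Since $\Gamma(e^K)$ is a multiple of $J\oplus0$, every critical point of this function of $k$ gives a solution of \eqref{eq:fixed}. The function has a strict local maximum at $k_0$, and it also has a global minimum. Thus $\alpha\notin\cU$.

For the second claim, note that the pair $(P_0,VP_1V')$ has the potential $\frac12\|K\|^2+\alpha D(e^KV)$ and the equation $K=\alpha\Gamma(e^KV)$. Suppose that the minimizer $K(V)$ is unique for every $V$. The minimizers lie in a fixed ball, so $K(V)$ is continuous. The self-maps $\Xi(V)=e^{K(V)}V$ and $T(U)=e^{-\alpha\Gamma(U)}U$ of $\SO(n)$ satisfy $T(\Xi(V))=V$. Therefore $\Xi$ is injective. By invariance of domain it maps the compact connected manifold $\SO(n)$ onto itself, and so $T$ is injective. Any solution $K$ for a given $V$ satisfies $T(e^KV)=V$. This determines $e^KV$, and then $K=\alpha\Gamma(e^KV)$. Hence $\alpha\in\cU$.
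\end{proof}

\section{Principal-angle based convexity}\label{sec:convex}

\subsection{Functions of principal angles}

The first lemma combines two known ideas. A compact group is the image of a Hilbert space of controls under a Riemannian submersion \cite{TT}, and submersions preserve nonnegative cross-curvature \cite{KM,LTV}. We include a direct proof of the statement that we need.

\begin{lemma}\label{lem:lift}
For every $W\in\SO(N)$, the function $\|K\|^2-\delta(e^K,W)^2$ is convex on $\mK^N$.
\end{lemma}
\begin{proof}
The substitution $U_t\mapsto e^{-tK}U_t$ maps the smooth curves in $\SO(N)$ from $I$ to $W$ bijectively onto those from $I$ to $e^{-K}W$. Consequently
\[
\delta(e^K,W)^2=\min_{U_0=I,\ U_1=W}\int_0^1\|\dot U_tU_t'-K\|^2dt ,
\]
and the function in question is a supremum of affine functions of $K$.
\end{proof}

\begin{lemma}\label{lem:angles}
Let $E_0,E_1\in\mR^{N\times n}$ satisfy $\|E_i\|_2\le1$. Let $\psi$ be an even $\pi$-periodic $C^2$ function with $\psi''\ge-2\mu$, where $\mu>0$. Write the singular values of $E_0'e^KE_1$ as $\cos\theta_j$, with $\theta_j\in[0,\pi/2]$. Then
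\[
\frac\mu2\|K\|^2+\sum_{j=1}^n\psi(\theta_j)
\]
is a convex function of $K\in\mK^N$.
\end{lemma}
\begin{proof}
We may take $\mu=1$. Replacing $E_0$, $E_1$ and $K$ by
\[
\begin{bmatrix}E_0\\(I-E_0'E_0)^{1/2}\\0\end{bmatrix},\qquad
\begin{bmatrix}E_1\\0\\(I-E_1'E_1)^{1/2}\end{bmatrix},\qquad K\oplus0
\]
changes neither $E_0'e^KE_1$ nor $\|K\|$. We may thus assume that $E_i'E_i=I$ and $N\ge2n$. For $U\in\SO(N)$, let $\btheta(U)$ be the nondecreasing vector of principal angles between the ranges of $E_0$ and $UE_1$. By the CS decomposition \cite[Section VII.1]{BhatiaMA}, there are orthonormal vectors $\ba_1,\bb_1,\dots,\ba_n,\bb_n$ such that these ranges are spanned by the $\ba_j$ and by the $\ba_j\cos\theta_j+\bb_j\sin\theta_j$, respectively.

We first recall the perturbation bound
\begin{align}\label{eq:lip}
2\|\btheta(U)-\btheta(V)\|^2\le\delta(U,V)^2 ;
\end{align}
see \cite{QZL} for stronger results. To verify it, observe that the orthogonal matrix $(I-2E_0E_0')U(I-2E_1E_1')U'$ has the eigenvalues $e^{\pm2i\theta_j}$ and $N-2n$ further eigenvalues equal to $1$. By the Hoffman-Wielandt theorem \cite[Theorem VI.4.1]{BhatiaMA}, the spectra of two normal matrices can be matched so that their Euclidean distance is at most the Frobenius distance of the matrices. For $U$ and $V$ this is at most $2\delta(U,V)$. Replacing chords by arcs costs a factor $1+o(1)$, uniformly as $\delta(U,V)\to0$. Taking absolute values of the arguments and sorting them does not increase the distance. Hence $8\|\btheta(U)-\btheta(V)\|^2\le(4+o(1))\delta(U,V)^2$, and subdividing a shortest geodesic gives \eqref{eq:lip}.

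Now fix $K_0$, let $\btheta^0=\btheta(e^{K_0})$, and set $y_j=\theta^0_j+\frac12\psi'(\theta^0_j)$. The map $\theta\mapsto\theta+\frac12\psi'(\theta)$ is nondecreasing and fixes $0$ and $\pi/2$. So $\by$ is a nondecreasing vector in $[0,\pi/2]^n$. Using the vectors $\ba_j,\bb_j$ that belong to $e^{K_0}$, define
\[
Z=\sum_j(y_j-\theta_j^0)(\bb_j\ba_j'-\ba_j\bb_j'),\qquad W=e^Ze^{K_0}.
\]
Then $\btheta(W)=\by$ and $\|Z\|^2=2\|\by-\btheta^0\|^2$, so \eqref{eq:lip} is an equality for $e^{K_0}$ and $W$. The convex function $\psi(\theta)+(\theta-y_j)^2$ has its minimum at $\theta_j^0$. If $C$ is the sum of these minima, then for every $K$,
\[
\sum_j\psi(\theta_j(e^K))\ge C-\|\btheta(e^K)-\by\|^2\ge C-\tfrac12\delta(e^K,W)^2,
\]
with equality at $K_0$. Add $\frac12\|K\|^2$ and apply Lemma \ref{lem:lift}. Our function has a convex minorant that touches it at the arbitrary point $K_0$, so it is convex.
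\end{proof}

\subsection{A principal-angle view of the Fisher-Rao distance}

For $\tau\in\mR$, let $c=e^{\tau-r_0}+e^{-r_1}$ and
\[
F_0=I-c\,(e^\tau P_0+e^{-r_1}I)^{-1},\qquad F_1=I-c\,(e^{\tau-r_0}I+P_1)^{-1}.
\]
These matrices are positive semidefinite. Evaluating them at the largest eigenvalues of $P_0$ and $P_1$ gives
\[
\|F_0\|_2\|F_1\|_2=q_\tau:=\frac{\cosh\sigma-\cosh\eta}{\cosh\tau+\cosh\sigma}\in(0,1).
\]
By \eqref{eq:int},
\begin{align}\label{eq:mint}
m_+=\frac14\int_\mR q_\tau\, d\tau,\qquad m_-=\frac14\int_\mR\frac{q_\tau}{1-q_\tau}\,d\tau .
\end{align}
Let $\theta_j$ be the angles of Lemma \ref{lem:angles} for $E_i=(F_i/\|F_i\|_2)^{1/2}$. With $\psi_q(\theta)=\log(1-q\cos^2\theta)$, we define
\[
\Lambda_\tau(K)=\log\det(I-F_0e^KF_1e^{-K})=\sum_j\psi_{q_\tau}(\theta_j).
\]
The next lemma starts from an integral formula for the squared logarithm, which Weber and Sra \cite[Appendix A]{WeberSra} have also applied to this distance.

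\begin{lemma}\label{lem:rep}
The difference $D(e^K)-\frac12\int_\mR\Lambda_\tau(K)\,d\tau$ does not depend on $K$.
\end{lemma}
\begin{proof}
Let $e^{\ell_j}$ be the eigenvalues of $Q(e^K)$. Put $X=e^\tau(P_0-e^{-r_0}I)$ and $Y=e^KP_1e^{-K}-e^{-r_1}I$. Then
\[
(cI+X)(I-F_0e^KF_1e^{-K})(cI+Y)=(cI+X)(cI+Y)-XY=c\,(e^\tau P_0+e^KP_1e^{-K}).
\]
Hence $\sum_j\log(e^\tau+e^{\ell_j})-\Lambda_\tau(K)$ is independent of $K$. The same holds for $\sum_j\ell_j$. Since
\[
2(\cosh\tau+\cosh\ell)=e^{-\ell}(e^\tau+e^\ell)(e^{-\tau}+e^\ell),
\]
it also holds for $\sum_j\log(\cosh\tau+\cosh\ell_j)-\Lambda_\tau(K)-\Lambda_{-\tau}(K)$. Finally, \eqref{eq:int} implies
\[
\ell^2=\int_\mR\log\frac{\cosh\tau+\cosh\ell}{\cosh\tau+1}\,d\tau .
\]
The claim follows because $4D(e^K)=\sum_j\ell_j^2$ and $\Lambda_\tau=O(e^{-|\tau|})$.
\end{proof}

\subsection{Convexity bounds}

With $z=\cos^2\theta$ and $v=z/(1-qz)\in[0,1/(1-q)]$, differentiation gives
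\begin{align}\label{eq:psi}
\psi_q''=-2q+2q\left[(2-3q)v+2q(1-q)v^2\right].
\end{align}

\begin{prop}\label{prop:general}
Let $\bar m=\frac78m_++\frac18m_-$. The functions $m_-\|K\|^2-D(e^K)$ and $\bar m\|K\|^2+D(e^K)$ are convex on $\mK^n$.
\end{prop}
\begin{proof}
The right side of \eqref{eq:psi} is convex in $v$, with endpoint values $-2q$ and $2q/(1-q)$. Thus $-\psi_q''\ge-2q/(1-q)$. The bracket in \eqref{eq:psi} is nonnegative if $q\le\frac23$. Otherwise it is at least
\[
-\frac{(3q-2)^2}{8q(1-q)}\ge-\frac{q}{8(1-q)}.
\]
In both cases $\psi_q''\ge-2\big(\frac78q+\frac18\frac q{1-q}\big)$. Apply Lemma \ref{lem:angles} to $-\psi_{q_\tau}$ and to $\psi_{q_\tau}$, integrate over $\tau$, and use Lemma \ref{lem:rep} and \eqref{eq:mint}.
\end{proof}

To reach the upper bound in \eqref{eq:new}, we must replace $\bar m$ by $m_+$. This cannot be done for each $\tau$ separately when $q_\tau>\frac23$. We will instead compensate these values of $\tau$ by the others.

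\begin{prop}\label{prop:sharp}
Suppose that $m_+\le1$, or $\min\{\kappa_0,\kappa_1\}\le3$, or $\kappa_0\kappa_1\le256$. Then $m_+\|K\|^2+D(e^K)$ is convex on $\mK^n$.
\end{prop}
\begin{proof}
Note that $q_\tau\le q_0$. Each hypothesis implies that $q_0\le\frac23$ or $\sigma\le\log16$. For the third this is immediate. For the second it follows from $q_0\le2s_ie^{-r_i}=1-1/\kappa_i$. For the first, we use $m_+=q_0\frac\sigma2\coth\frac\sigma2$ and the fact that $\frac\sigma2\coth\frac\sigma2\ge\frac{17}{15}\log4>\frac32$ when $\sigma\ge\log16$.

If $q_0\le\frac23$, then $\psi_{q_\tau}''\ge-2q_\tau$ for all $\tau$, and we conclude as in Proposition \ref{prop:general}.

Assume now that $\sigma\le\log16$. Then $q=q_\tau\le\tanh^2\frac\sigma2\le(15/17)^2<\frac45$. Since $v-z=qzv$ and $v\ge z$, the bracket in \eqref{eq:psi} exceeds $(2-3q)z$ by
\[
qv\left[(2-3q)z+2(1-q)v\right]\ge qvz(4-5q)\ge0 .
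\]
Put $b=q(1-\frac32q)$. Using $z''=2-4z$, we obtain $(\psi_q+bz)''\ge-2(q-b)$. By Lemma \ref{lem:angles},
\[
\frac{q_\tau}2\|K\|^2+\Lambda_\tau(K)-\Big(1-\frac32q_\tau\Big)H_\tau(K)
\]
is convex, where $H_\tau(K)=\frac{q_\tau}2\|K\|^2-\tr(F_0e^KF_1e^{-K})$. In view of Lemma \ref{lem:rep} and \eqref{eq:mint}, it remains to prove that $\int_\mR(1-\frac32q_\tau)H_\tau\, d\tau$ is convex.

Let $W_i(x)$ be the orthogonal projector onto the span of the eigenvectors of $P_i$ with eigenvalues greater than $x$. Lemma \ref{lem:angles} with $\psi=-\cos^2$ shows that
\[
H_{x,y}(K)=\tfrac12\|K\|^2-\tr\big(W_0(x)e^KW_1(y)e^{-K}\big)
\]
is convex. This function does not depend on $\tau$. By the spectral theorem,
\[
F_0=\int_{e^{-r_0}}^{e^{r_0}}\frac{ce^\tau W_0(x)}{(e^\tau x+e^{-r_1})^2}\,dx,\qquad
F_1=\int_{e^{-r_1}}^{e^{r_1}}\frac{c\,W_1(y)}{(e^{\tau-r_0}+y)^2}\,dy ,
\]
and the scalar densities integrate to $\|F_0\|_2$ and $\|F_1\|_2$. Therefore $H_\tau=\iint w_\tau(x,y)H_{x,y}\,dx\,dy$, where $w_\tau$ is the product of the densities. By Fubini's theorem, it suffices to show that
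\begin{align}\label{eq:weight}
\int_\mR\Big(1-\frac32q_\tau\Big)w_\tau(x,y)\,d\tau\ge0
\end{align}
for all $x,y$ in the two intervals.

Write $t=e^\tau$, $\xi_0=e^{-r_1}/x$ and $\xi_1=e^{r_0}y$. Since $\xi_0\le e^{r_0-r_1}\le\xi_1$, there is a $\lambda\in[0,1]$, independent of $t$, such that
\[
w_\tau(x,y)=\frac t{x^2}\left(\frac{t+e^{r_0-r_1}}{(t+\xi_0)(t+\xi_1)}\right)^2
=\frac t{x^2}\left(\frac\lambda{t+\xi_0}+\frac{1-\lambda}{t+\xi_1}\right)^2 .
\]
The product $(t+\xi_0)^{-1}(t+\xi_1)^{-1}$ is the average of $(t+\xi)^{-2}$ over $\xi\in[\xi_0,\xi_1]$. Hence $w_\tau$ is a nonnegative mixture of the probability densities
\[
\frac{\xi t}{(t+\xi)^2}=\beta(\tau-\log\xi),\qquad \beta(\tau)=\frac1{2(1+\cosh\tau)} .
\]
Both $q_\tau$ and $\beta(\tau)$ are even and decrease in $|\tau|$. Their superlevel sets are intervals, which overlap most when they are concentric. With \eqref{eq:int}, this gives
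\[
\int_\mR q_\tau\beta(\tau-\log\xi)\,d\tau\le\int_\mR q_\tau\beta(\tau)\,d\tau
\le\int_\mR\frac{(\cosh\sigma-1)\beta(\tau)}{\cosh\tau+\cosh\sigma}\,d\tau=1-\frac\sigma{\sinh\sigma}.
\]
The right side increases with $\sigma$, and it is less than $\frac23$ because $\sinh(\log16)<8<3\log16$. This proves \eqref{eq:weight}.
\end{proof}

\section{Existence and uniqueness of the paths}\label{sec:unique}

\subsection{On the exact range of uniqueness}

We can now state the main result.

\begin{thm}\label{thm:main}
Let $P_0,P_1\in\mS^n_{++}$ have condition numbers $\kappa_0,\kappa_1$, and let $\alpha\in\mR$. Then \eqref{eq:main} has a solution $\Pi\in\mS^n$. Suppose in addition that
\[
\alpha\notin(0,\tfrac12),\quad\text{or}\quad\min\{\kappa_0,\kappa_1\}\le3,\quad\text{or}\quad\kappa_0\kappa_1\le256 .
\]
Then the solution is unique for every pair $(P_0,VP_1V')$, $V\in\SO(n)$, if and only if
\[
-L(\kappa_0,\kappa_1)\le\frac\alpha2(\kappa_0-1)(\kappa_1-1)\le L(\kappa_0\kappa_1,1).
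\]
\end{thm}
\begin{proof}
Existence is part of Proposition \ref{prop:potential}. If an endpoint is scalar, then $\cU=\mR$ and both inequalities hold. Otherwise, their necessity follows from \eqref{eq:gamma} and Proposition \ref{prop:loss}.

For sufficiency, we show that $\Phi$ is convex. Only the condition numbers are used, so the argument applies to every $V$. If $-1/(2m_-)\le\alpha\le0$, then
\[
\Phi(K)=(\tfrac12+\alpha m_-)\|K\|^2+|\alpha|\big(m_-\|K\|^2-D(e^K)\big)
\]
is convex by Proposition \ref{prop:general}. If $0<\alpha\le1/(2m_+)$, we write
\begin{align}\label{eq:decomp}
\Phi(K)=(\tfrac12-\alpha m_+)\|K\|^2+\alpha\big(m_+\|K\|^2+D(e^K)\big).
\end{align}
When $\alpha\ge\frac12$ we have $m_+\le1$. Thus Proposition \ref{prop:sharp} applies under each of the three hypotheses, and $\Phi$ is convex. Proposition \ref{prop:potential} gives uniqueness.
\end{proof}

For the control problem, no restriction on the condition numbers is needed.

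\begin{cor}\label{cor:control}
Let $\epsilon>0$ and $\kappa_0,\kappa_1>1$. Problem \eqref{eq:control} has exactly one optimal path for every pair $(P_0,VP_1V')$, $V\in\SO(n)$, if and only if
\begin{align}\label{eq:eps}
\frac\epsilon{1+\epsilon}\ \ge\ \frac{(\kappa_0-1)(\kappa_1-1)\log(\kappa_0\kappa_1)}{4(\kappa_0\kappa_1-1)} .
\end{align}
In that case, the unique solution of \eqref{eq:main} gives the optimal path.
\end{cor}
\begin{proof}
Here $\alpha>\frac12$, and \eqref{eq:eps} says that $2\alpha m_+\le1$. Combine Theorem \ref{thm:main} with Proposition \ref{prop:optimal} and the second part of Proposition \ref{prop:loss}.
\end{proof}

\subsection{On the remaining interval}

For large condition numbers, the minimum of $\gamma''$ can move away from $\theta=0$, and then \eqref{eq:new} is no longer sufficient on $0<\alpha<\frac12$. To describe the correct threshold, let
\[
\chi(a)=\frac{a\tanh a-1}{\cosh^2a}.
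\]
For $a>0$, the derivative $\chi'(a)$ has the sign of $3a^{-1}\tanh a+1-3\tanh^2a$, which decreases strictly from $4$ to $-2$. So $\chi$ increases up to a point $a_*\approx1.718$ and decreases afterwards, with $\chi(a_*)\approx0.0738$. Define
\[
\hat m(r)=\begin{cases}r\tanh r,&r\le a_*,\\ 1+\chi(a_*)\cosh^2r,&r\ge a_*.\end{cases}
\]

\begin{thm}\label{thm:equal}
Let $\kappa_0,\kappa_1>1$ and $r=\frac14\log(\kappa_0\kappa_1)$. Then $\cU$ contains $[0,1/(2\hat m(r))]$. If $\kappa_0=\kappa_1$, then
\[
\cU=\left[-\frac1{2\sinh^2r},\ \frac1{2\hat m(r)}\right].
\]
\end{thm}
\begin{proof}
Let $\hat\gamma$ be the function $\gamma$ for the parameters $r_0=r_1=r$. Then $\hat\gamma=2a^2$, where $a(\theta)\in[-r,r]$ is defined by $\sinh a=\sinh r\cos\theta$. Differentiating this relation gives $1+a'^2=\cosh^2r/\cosh^2a$ and $a''=-(1+a'^2)\tanh a$. Hence
\begin{align}\label{eq:ghat}
\hat\gamma''=-4\big(1+\chi(a)\cosh^2r\big),\qquad \min\hat\gamma''=-4\hat m(r).
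\end{align}

Next, let $S_i=\frac12\log P_i$ and $M=P_0^{-1/2}e^KP_1^{1/2}$. If $e^{\ell_j}$ are the eigenvalues of $Q(e^K)=MM'$, then
\begin{align}\label{eq:M}
\tfrac12\big(M-(M')^{-1}\big)=(\cosh S_0)\,e^K\sinh S_1-(\sinh S_0)\,e^K\cosh S_1
\end{align}
has the singular values $|\sinh(\ell_j/2)|$. Put $\lambda=\cosh\frac{r_0}2\sinh\frac{r_1}2/\sinh r$, so that $1-\lambda=\sinh\frac{r_0}2\cosh\frac{r_1}2/\sinh r$, and define
\[
E_0=\begin{bmatrix}\sqrt\lambda\,\cosh S_0/\cosh\frac{r_0}2\\[2pt]-\sqrt{1-\lambda}\,\sinh S_0/\sinh\frac{r_0}2\end{bmatrix},\qquad
E_1=\begin{bmatrix}\sqrt\lambda\,\sinh S_1/\sinh\frac{r_1}2\\[2pt]\sqrt{1-\lambda}\,\cosh S_1/\cosh\frac{r_1}2\end{bmatrix}.
\]
Since $\|S_i\|_2=r_i/2$, we have $\|E_i\|_2\le1$. The matrix \eqref{eq:M} equals $(\sinh r)E_0'e^{K\oplus K}E_1$. After reordering, the associated angles satisfy $|\sinh(\ell_j/2)|=\sinh r\cos\theta_j$, and therefore
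\[
D(e^K)=\frac12\sum_j\hat\gamma(\theta_j).
\]
Apply Lemma \ref{lem:angles} with $\psi=\hat\gamma/2$ and $\mu=\hat m(r)$. As $\|K\oplus K\|^2=2\|K\|^2$, the function $\hat m(r)\|K\|^2+D(e^K)$ is convex. The first claim follows as in \eqref{eq:decomp}.

If $\kappa_0=\kappa_1$, then $\gamma=\hat\gamma$, so \eqref{eq:ghat} and Proposition \ref{prop:loss} exclude all larger $\alpha$. Negative $\alpha$ are covered by Theorem \ref{thm:main}, with $m_-=\sinh^2r$.
\end{proof}

For arbitrary condition numbers, the necessary condition of Proposition \ref{prop:loss} is sufficient up to a factor of three.

\begin{prop}\label{prop:three}
Let $\kappa_0,\kappa_1>1$ and $m_*=-\frac14\min\gamma''$. Then $\bar m\le3m_*$ and
\[
\left[-\frac1{2m_-},\frac1{2\bar m}\right]\subseteq\cU\subseteq\left[-\frac1{2m_-},\frac1{2m_*}\right].
\]
\end{prop}
\begin{proof}
The inclusions follow from Propositions \ref{prop:potential}, \ref{prop:loss} and \ref{prop:general}. Since $m_+\le m_*$ by \eqref{eq:gamma}, it suffices to prove $m_-\le17m_*$. If $1+\cosh\sigma\le9(1+\cosh\eta)$, then $1/(1-q_\tau)\le9$, and \eqref{eq:mint} gives $m_-\le9m_+$.

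Otherwise, choose $\theta$ so that $x=\cosh\eta+2s_0s_1\cos^2\theta$ satisfies $1+x=9(1+\cosh\eta)$. With $u=x-\cosh\eta=\frac89(1+x)$, the chain rule gives
\[
-\tfrac14\gamma''(\theta)=s_0s_1\big(-2uG''(x)-G'(x)\big)+u\big(G'(x)+uG''(x)\big).
\]
The last term is nonnegative by the integral formula for $G'$. Write $x=\cosh\rho$ with $\rho>0$, and let $h=\coth\frac\rho2=(1+x)/\sinh\rho$. From $\cosh\frac\rho2=3\cosh\frac\eta2$ we get
\[
\rho\ge2\log(3+\sqrt8)+2\log\cosh\tfrac\eta2\ge\tfrac72+2\log\cosh\tfrac\eta2 .
\]
The function $a\coth a-\log\cosh a$ decreases from $1$ on $a\ge0$. Hence $\eta\coth\frac\eta2\le\rho-\frac32$. Using $G'(x)=\rho/\sinh\rho$ and $-G''(x)\ge(\rho-1)/\sinh^2\rho$, we obtain
\[
m_*\ge\frac{s_0s_1}{1+x}\Big(\frac{16}9h(\rho-1)-\rho\Big),\qquad
m_-=\frac{9s_0s_1}{1+x}\,\eta\coth\frac\eta2\le\frac{9s_0s_1}{1+x}\Big(\rho-\frac32\Big).
\]
Consequently
\[
\frac{m_*}{m_-}\ge\frac{16h(\rho-1)-9\rho}{81(\rho-\frac32)} .
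\]
Replace $h$ by its lower bound $1$ when $\rho\ge4$, and by its lower bound $1.03$ when $\frac72\le\rho\le4$. The resulting quotients increase with $\rho$, and their initial values $12/202.5$ and $9.7/162$ both exceed $1/17$.
\end{proof}

Since $\bar m\le m_-\le s_0s_1$, the solution is in particular unique whenever
\[
|\alpha|\le\frac1{2s_0s_1}=\frac{2\sqrt{\kappa_0\kappa_1}}{(\kappa_0-1)(\kappa_1-1)} .
\]
This bound exceeds the one in \eqref{eq:old} by a factor greater than $2\sqrt{\kappa_0\kappa_1}$.

\subsection{On the computation of the optimal path}

The convexity bounds also remove the need for a good initial guess.

\begin{cor}
Suppose that $\epsilon>0$ and that \eqref{eq:eps} holds strictly. From any starting point in $\mK^n$, the iteration
\[
K\leftarrow K-\frac{\nabla\Phi(K)}{1+\alpha(m_--m_+)}
\]
converges to the matrix $K$ of the optimal path. Each step multiplies the error by at most $\alpha(m_-+m_+)/(1+\alpha(m_--m_+))<1$.
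\end{cor}
\begin{proof}
By Propositions \ref{prop:general} and \ref{prop:sharp}, the eigenvalues of the Hessian of $\Phi$ lie in $[1-2\alpha m_+,\,1+2\alpha m_-]$ everywhere. Hence the stated factor bounds the norm of the derivative of the iteration map.
\end{proof}

\section{Examples}\label{sec:example}

\subsection{Exchanging two variances}

The first example in \cite{Ning} takes $P_0=\diag(1,2)$ and $P_1=\diag(2,1)$. Here \eqref{eq:old} gives $|\alpha|<\frac12$, which contains no positive weight. Theorem \ref{thm:main} gives $\cU=[-4,\,3/\log2]$. In particular, the optimal path is unique for
\[
\epsilon\ge\epsilon_*=\frac{\log2}{6-\log2}\approx0.1306 .
\]
For this pair, $\Phi(kJ)=k^2+\alpha\gamma(k)$ is even in $k$. If $0<\epsilon<\epsilon_*$, then $k=0$ is a strict local maximum by \eqref{eq:gamma}, so there are at least two optimal paths, which are mirror images of each other. This identifies the branching point found numerically near $0.13$ in \cite{Ning}.

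Below $\epsilon_*$, the diagonal path still solves \eqref{eq:main} but is not optimal. The assertion in \cite[Proposition 4]{Ning} that solutions of \eqref{eq:main} give minimizers therefore needs a hypothesis such as \eqref{eq:eps}.

\subsection{Admissible condition numbers}

The functional MRI experiment in \cite{Ning} uses $\epsilon=20$. For this weight and endpoints with a common condition number $\kappa$, the bound \eqref{eq:old} applies up to $\kappa\approx1.97$. Condition \eqref{eq:eps} becomes
\[
\frac{\kappa-1}{2(\kappa+1)}\log\kappa\le\frac{20}{21},
\]
which holds up to $\kappa\approx10.2$. Beyond this limit, in every dimension $n\ge2$, some endpoints are joined by two optimal paths.

\section{Discussion}\label{sec:discussion}

We have reduced the boundary value problem for rotating covariance paths to the study of one potential, and we have bounded its curvature through principal angles. In the cases covered by Theorem \ref{thm:main}, and whenever the two condition numbers agree, the planar example built from the extreme eigenvalues is a worst case. Neither the dimension nor the intermediate eigenvalues then affect the threshold. This includes problem \eqref{eq:control} for every positive weight.

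Our necessary conditions concern the least favorable orientation of the endpoints, and an individual pair may retain uniqueness beyond them. We also leave one range of parameters open. If $0<\alpha<\frac12$ and the condition numbers are unequal, both exceed $3$, and have a product above $256$, then the general result is only the estimate of Proposition \ref{prop:three}. We expect the planar bound $1/(2m_*)$ to be exact there as well, but we have not proved this.

\end{document}
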